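# Secure Aggregation without User Selection using Square-Root-Size Integer Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation with lattice-based multiparty homomorphic encryption should succeed as soon as any $k$ of the $N$ clients reply. With Shamir's scheme, either the replying clients must be selected in advance or the modulus must have about $N$ bits. The standard alternative is a linear sharing scheme with short integer coefficients. For $k=\Theta(N)$, the best such scheme known to us gives each client $N^{2+o(1)}$ shares. For every $\varepsilon>0$, we construct an exact-threshold scheme with $O(\lambda k^{1/2+\varepsilon})$ shares per client and coefficients of $O((k\lambda)^{\varepsilon})$ bits, independently of $N$. It fails on each fixed coalition with probability at most $2^{-\lambda}$. This is below the linear barrier that holds for every construction from Boolean formulas. A perfect scheme with $O(k^{3/2+\varepsilon}\log N)$ shares per client follows. The main tool is a linear scheme, built from a random minimum-cost flow problem, that compresses a coalition while preserving its exact size information. We obtain an aggregation protocol with one-round decryption in which key shares, ciphertexts and decryption shares are all sublinear in the threshold.

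## I. Introduction

In federated learning (FL), a central node trains a model from the sum of the gradients of $N$ clients. Multiparty homomorphic encryption (MPHE) reveals this sum and nothing else. The clients encrypt under a common key, the central node adds the ciphertexts, and the clients decrypt jointly. Hosseini, Chen and Khisti [1] handle dropouts by Shamir-sharing the key once, so that any $k$ clients can decrypt (see also [2]).

One difficulty remains. Lattice decryption shares are noisy, and Lagrange coefficients would magnify the noise beyond use. The protocol of [1] therefore selects $k$ clients, who apply their coefficients before adding noise. If one of them then drops out, the attempt fails. This synchronized model is studied in [3].

The standard way to remove the selection step is a sharing scheme in which both reconstruction and privacy are certified by short integer vectors [4]. Such a scheme has two costs. Its *width* is the number of shares per client. Its *height* is the bit length of the coefficients, which adds to the length of the modulus. For $k=\Theta(N)$, the product of the two is at least linear in $N$ in every scheme that we know.

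We reduce this product to $N^{1/2+\varepsilon}$, up to factors in the security parameter, when coalitions are independent of the public coins of the scheme. For schemes that must work for all coalitions at once, we reduce the width at small height from $N^{2+o(1)}$ to $N^{3/2+\varepsilon}$. The results are asymptotic, and the constants are far too large for practice.

| Scheme | Width | Height | Guarantee |
|---|---|---|---|
| Shamir [4] | $1$ | $O(N\log N)$ | all coalitions |
| Formulas [4], [8] | $O(N^{4.3})$ | $O(\log N)$ | all coalitions |
| TreeSSS [9] | $N^{2+o(1)}$ | $\mathrm{polylog}\,N$ | all coalitions |
| **Corollary 1** | $O(N^{3/2+\varepsilon})$ | $O(N^\varepsilon)$ | all coalitions |
| **Theorem 1** | $O(\lambda N^{1/2+\varepsilon})$ | $O((\lambda N)^\varepsilon)$ | each coalition, error $2^{-\lambda}$ |

*Table I. Exact thresholds with $k=\Theta(N)$.*

Among related works, [5]–[7] improve the Shamir approach through better evaluation points and sharper analysis. Ball et al. [10] study binary reconstruction coefficients. Afshar et al. [11] let each qualified set recover its own bounded multiple of the secret, and use this to pursue parameters sublinear in $N$. We make no comparison with these works for small $k$. Much smaller shares are possible when the privacy and reconstruction thresholds are separated by a gap [12], [13], whereas our schemes have no gap. Chang and Li [14] avoid selection through additional rounds and $O(N)$ communication.

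The closest technique is that of Kulikov and Podolskii [15], who compute majority by replacing each random block of inputs with the middle of its sorted sequence. Used as a sharing scheme, this step shrinks the number of inputs by a factor of about $W$ at width $W$, so iterating it gives width about $N$. Our step shrinks it by almost $W^2$ at width $W$. We use several classical ideas: time-expanded networks [16], determinants with indeterminate entries [17], isolation by random costs [18], and the combination of schemes with coprime multipliers [19].

Section II gives the background and Section III the model. Section IV states the main theorem and the protocol, which Section V analyzes. Section VI constructs the sharing scheme. Three lemmas on flows are proved in the Appendix.

## II. Background

### A. Notation

We write $[a]=\{1,\dots,a\}$, and $\|\cdot\|$ is the maximum norm. The *bias* of a subset $S$ of a $\nu$-element set is $|S|-\nu/2$. Implied constants may depend on $\varepsilon$ and on other parameters declared to be fixed.

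Besides duality and integrality for network flows [16], we use three standard facts.

- **Hoeffding's inequality.** A sum of $a$ samples from a $0/1$ population, with or without replacement, deviates from its mean by $z$ or more with probability at most $2e^{-2z^2/a}$.
- **The Schwartz–Zippel lemma.** A nonzero polynomial of degree at most $r$ over a field vanishes with probability at most $r/P$ when its variables are independent and uniform on $P$ field elements.
- **The matrix-tree theorem.** Let each node of a digraph choose an outgoing arc independently, with transition matrix $\Pi$. The arcs chosen by a node set $A$ contain no cycle with probability $\det(I-\Pi_A)$, where $\Pi_A$ is the principal submatrix on $A$.

### B. Integer Secret Sharing

**Definition 1.** A *scheme* has inputs, outputs, and integer linear forms in a vector $\rho$ of unknowns. There is one secret form $Z_o$ for each output $o$, a list $M_i$ of $\ell$ share forms for each input $i$, and a list $Q$ of constraint forms. We call $\ell$ the *width*. Let $S$ be a set of inputs and $\Gamma$ an integer, called the *multiplier*.

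- $S$ *opens* $o$ if $\Gamma Z_o=\sum_{i\in S}\mathbf u_iM_i+\mathbf u'Q$ for some integer row vectors $\mathbf u_i,\mathbf u'$.
- $S$ *misses* $o$ if some integer vector $\mathbf v$ satisfies $Q\mathbf v=0$, $M_i\mathbf v=0$ for $i\in S$, $Z_o\mathbf v=\Gamma$, and $Z_{o'}\mathbf v=0$ for $o'\ne o$.

These vectors are *witnesses*. The scheme *maps $S$ to $O$* if $S$ opens the outputs in $O$ and misses all others. Such a statement holds with *height* $\beta\ge1$ if $2^\beta$ bounds $|\Gamma|$, all coefficients and witness entries in absolute value, the width, and the numbers of unknowns, constraints and outputs.

To share $s$ modulo a prime $q\nmid\Gamma$ with a one-output scheme, choose $\rho$ uniformly subject to $Q\rho=0$ and $Z\rho=s$, and give $M_i\rho$ to party $i$. A set that opens the output recovers $s$. A set that misses it learns nothing, since adding multiples of $\mathbf v$ to $\rho$ changes the secret but not the set's shares.

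Witnesses are linear in the multiplier, so the valid multipliers form an ideal. Schemes can be placed side by side, on disjoint unknowns. An input can be made a *present dummy* by turning its share forms into constraints, or an *absent dummy* by deleting them.

**Lemma 1 (Composition).** Let the outputs of $\Sigma$ be the inputs of $\Sigma'$, and let their widths be $\ell$ and $\ell'$. There is a scheme of width $\ell\ell'$, with the inputs of $\Sigma$ and the outputs of $\Sigma'$, such that:

1. If $S$ opens every element of $O$, and $O$ opens $o'$, then $S$ opens $o'$.
2. If $S$ misses every output outside $O$, and $O$ misses $o'$, then $S$ misses $o'$.

The multiplier is $\Gamma\Gamma'$ and the height is $O(\beta+\beta')$.

*Proof.* Take unknowns $\rho'$ for $\Sigma'$ and $\rho_1,\dots,\rho_{\ell'}$ for $\ell'$ copies of $\Sigma$. Keep all constraints and add the constraints $Z_o\rho_c-M'_{o,c}\rho'$, where $M'_{o,c}$ is the $c$-th share form of $o$. Input $i$ receives every $M_i\rho_c$.

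For (1), multiply the identity for $o'$ by $\Gamma$, replace each $\Gamma M'_{o,c}\rho'$ by $\Gamma Z_o\rho_c$ using the new constraints, and substitute the identity for $o$. For (2), let $\mathbf v'$ and $\mathbf v_o$ be the given witnesses, and take $\rho'=\Gamma\mathbf v'$ and $\rho_c=\sum_{o\notin O}(M'_{o,c}\mathbf v')\mathbf v_o$. ∎

### C. Shamir's Secret Sharing

**Lemma 2** (standard; see [4]). The threshold $a$ out of $\nu$ has a scheme of width $1$, multiplier $\nu!$ and height $O(\nu\log 2\nu)$.

*Proof.* The unknowns are the coefficients of a polynomial $f$ of degree below $a$. The secret is $f(0)$ and the shares are $f(1),\dots,f(\nu)$. The denominator of the Lagrange coefficient of $i$ divides $(i-1)!(\nu-i)!$, and hence $\nu!$. For $|S|<a$, the witness is $\nu!\prod_{i\in S}(1-X/i)$. ∎

### D. BFV Encryption

We use BFV encryption [20] over $R_q=\mathbb Z_q[X]/(X^n+1)$, with a noise distribution $\chi$ bounded by $B$. The RLWE assumption states that two samples $(a,as+e)$ are computationally indistinguishable from uniform. Here each $a$ is uniform, each $e$ is drawn from $\chi$, and the common secret $s$ is uniform ternary. If $\Gamma$ is invertible modulo $q$, scaling the samples gives the same statement for noise $\Gamma e$.

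## III. System Model

All $N$ clients take part in a setup over private channels. In each of $T$ iterations, some clients submit gradients $g_i$, encoded as integer polynomials of degree below $n$. Their sum $\bar g$ satisfies $\|\bar g\|\le B_g$. At least $k$ clients then answer a decryption request, and nobody knows in advance which ones.

*Threat model.* A static, honest-but-curious adversary controls the central node and a set $\mathcal A$ of at most $k-1$ clients. The set $\mathcal A$ and the answering sets are independent of the public coins of the sharing scheme. Corollary 1 removes this independence assumption.

*Privacy goal.* The adversary's view must be simulatable from its own inputs, the participation pattern and the sums $\bar g$.

## IV. Selection-Free Secure Aggregation

The protocol rests on the following main result, which is proved in Section VI.

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Given $1\le k\le N$ and $\lambda\ge1$, one can sample in time $\mathrm{poly}(N,\lambda)$ a scheme with inputs $[N]$, one output, and width
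$$\ell=O(\lambda k^{1/2+\varepsilon})$$
with the following property. For each $S\subseteq[N]$, with probability at least $1-2^{-\lambda}$, the set $S$ opens the output if $|S|\ge k$ and misses it if $|S|<k$. The multiplier $\Gamma>0$ depends only on $\varepsilon,k,\lambda$. The height is $\beta=O((k\lambda)^\varepsilon)$, and the witness is computable in polynomial time.

**Corollary 1.** For $N\ge2$, there is a scheme of width $O(k^{3/2+\varepsilon}\log N)$ and height $O((k\log N)^\varepsilon)$ in which every set of at least $k$ inputs opens the output and every smaller set misses it.

*Proof.* By monotonicity, only the at most $2N^k$ sets of sizes $k$ and $k-1$ matter. Apply Theorem 1 with $\varepsilon/2$ and $\lambda=\lceil k\log_2N\rceil+2$, and take a union bound. ∎

Adding $\lambda'$ to this value of $\lambda$ makes a sampled scheme perfect except with probability $2^{-\lambda'}$.

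**Remark 1.** AND/OR formulas cannot give Theorem 1. Suppose that a random formula classifies each set correctly with probability $0.95$. Then some fixed formula is correct at both ends of $90\%$ of the pairs $S'\subset S$ with $|S'|=k-1$ and $|S|=k$. Khrapchenko's bound [21] says that a formula separating two families has at least $E^2/(A_0A_1)$ leaves, where $A_0,A_1$ are their sizes and $E$ counts the neighboring pairs. This gives $0.81\,k(N-k+1)$ leaves, so the width is $\Omega(N)$ at $k=N/2$.

### A. Setup Phase

The public parameters are a scheme $(Z,M,Q)$ from Theorem 1 and a uniform $p_1\in R_q$. With $\beta$ rounded up to an integer, set
$$B_{ct}=BN(2nN+1),\qquad B_{smg}=2^\lambda TN\ell n\,8^\beta B_{ct},$$
$$\Delta=2\left(4^\beta B_{ct}+k\ell\,2^\beta B_{smg}\right)+1,$$
and let $q>\Delta(2B_g+1)$ be prime.

1. Client $j$ samples a ternary $s_j$ and $e_j\leftarrow\chi$, and publishes $p_{0,j}=-(p_1s_j+\Gamma e_j)$.
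2. It samples $\rho_j$ uniformly over $R_q$, subject to $Q\rho_j=0$ and $Z\rho_j=s_j$, and sends $M_i\rho_j$ to client $i$.
3. Client $i$ stores $\mathbf s'_i=\sum_jM_i\rho_j$. The public key is $(p_0,p_1)$ with $p_0=\sum_jp_{0,j}$.

Step 2 is possible whenever some set misses the output.

### B. Aggregation Phase

A client samples a ternary $u$ and $e_0,e_1\leftarrow\chi$, and encrypts $g_i$ as
$$(\Gamma^{-1}\Delta g_i+up_0+\Gamma e_0,\;\; up_1+\Gamma e_1).$$
The central node broadcasts the sum $(c_0,c_1)$ of the ciphertexts. Every available client answers with $\mathbf h_i=c_1\mathbf s'_i+\mathbf e_i$, where the coefficients of $\mathbf e_i$ are uniform integers in $[-B_{smg},B_{smg}]$.

From the first $k$ answers, forming a set $S$, the central node computes $\Gamma c_0+\sum_{i\in S}\mathbf u_i\mathbf h_i$. It divides the centered representative by $\Delta$ and rounds.

## V. Analysis

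### A. Correctness Analysis

**Theorem 2.** All $T$ sums are recovered with probability at least $1-(T+1)2^{-\lambda}$.

*Proof.* With this probability, the empty set misses the output and every set $S$ used for decryption opens it. For $s=\sum_js_j$, expanding the ciphertexts gives
$$c_0+sc_1=\Gamma^{-1}\Delta\bar g+\Gamma e_{ct},\qquad \|e_{ct}\|\le B_{ct}.\tag{1}$$
Since $\sum_{i\in S}\mathbf u_i\mathbf s'_i=\Gamma s$, the central node obtains $\Delta\bar g+\Gamma^2e_{ct}+\sum_{i\in S}\mathbf u_i\mathbf e_i$. The error is less than $\Delta/2$, and there is no wraparound. ∎

### B. Security Analysis

**Theorem 3.** Under RLWE, the protocol meets the privacy goal, even if all clients answer every request.

*Proof.* Except with probability $2^{-\lambda}$, the set $\mathcal A$ misses the output, with some witness $\mathbf v$. For honest $j$, we may then write $\rho_j=\rho_j^0+\Gamma^{-1}s_j\mathbf v$, where $\rho_j^0$ is a uniform sharing of zero. The shares sent to $\mathcal A$ depend only on $\rho_j^0$.

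Put $\rho^*=\sum_{j\notin\mathcal A}\rho_j^0+\sum_{j\in\mathcal A}\rho_j$ and $s_{\mathcal A}=\sum_{j\in\mathcal A}s_j$. By (1),
$$\mathbf h_i=c_1M_i\rho^*+\Gamma^{-1}\left(\Gamma^{-1}\Delta\bar g-c_0-c_1s_{\mathcal A}\right)M_i\mathbf v+e_{ct}M_i\mathbf v+\mathbf e_i .$$
The term $e_{ct}M_i\mathbf v$ has norm at most $8^\beta B_{ct}$. By the usual smudging argument [22], deleting it from all of the at most $TN\ell n$ coefficients changes the view by statistical distance at most $2^{-\lambda}$.

Each honest $s_j$ now occurs only in $p_{0,j}$, which RLWE lets us replace by a uniform element. The public key is then uniform, so RLWE also lets us replace each honest ciphertext by a uniform pair. The resulting view uses only the simulator's inputs. ∎

### C. Complexity Analysis

We can take $\log q=O(\lambda+(k\lambda)^\varepsilon+\log(nNTBB_g))$. If all parameters are polynomial in $\lambda$ and $\varepsilon$ is small enough, this is $O(\lambda)$, which smudging requires in any case. A ciphertext has two ring elements. A key share and a decryption share each have $O(\lambda k^{1/2+\varepsilon})$ ring elements. The protocol of [1] uses one element for each, but needs the selection step.

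## VI. Coalition Compression

### A. Proposed Compression Technique

Fix an integer $D\ge4$ and a real $\alpha>0$, and let $K$ be a sufficiently large even integer. Define
$$d_j=K^{2+2^{D-j}}\quad(0\le j\le D),\qquad W_j=d_jK^{D+1-j}\quad(1\le j\le D),\qquad m=d_0 .$$
Thus $d_{j+1}=K\sqrt{d_j}$ and $d_D=K^3$. The ratio $d_j/W_j$ grows by a factor $K$ with each step in $j$, and is at most $1/K$.

**Theorem 4 (Compression).** There is a constant $L$ and a random scheme with $md_0$ inputs, $Lmd_D$ outputs and width $O(W_1)$ with the following property. Each input set $S$ with $|\mathrm{bias}(S)|\le2Km$ is mapped, with probability $1-O(K^{-\alpha})$, to a set of bias exactly $L\cdot\mathrm{bias}(S)$. The multiplier is a fixed positive integer, the height is $O(d_0^7)$, and witnesses are computable in polynomial time.

For large $D$, the width is about $\sqrt{d_0}$, while the number of inputs shrinks by a factor of about $d_0$.

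*The network.* There are layers $V_1,\dots,V_D$ of $m$ nodes each, and one further vertex called the ground. The inputs form a set $E_0$ of $md_0$ wires. Each node of $V_j$ is the tail of $d_j$ wires, which together form $E_j$.

For $0\le j<D$, the heads of $E_j$ are assigned uniformly at random so that each node of $V_{j+1}$ receives $d_j$ wires. The wires of $E_D$ end at the ground. Wires in $E_1\cup\dots\cup E_{D-1}$ are *internal*. Each $e\in E_j$ with $j\ge1$ has an independent cost $w_e$, uniform in $[-W_j,W_j]$. Almost surely the costs satisfy no nontrivial integer linear relation, and we assume this throughout.

Fix $S$ as in Theorem 4. A *flow* assigns a value $x_e\in\{0,1\}$, called empty or full, to every wire. It equals the indicator of $S$ on $E_0$, and at every node $v$ it satisfies
$$\sum_{e\text{ into }v}\left(x_e-\tfrac12\right)=\sum_{e\text{ out of }v}\left(x_e-\tfrac12\right).\tag{2}$$
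The full wires therefore have the same bias in every $E_j$.

A *potential* $\phi$ is a real function on the vertices that vanishes at the ground. For $e=(v,v')$, write $\nabla_e\phi=\phi_v-\phi_{v'}$. The pair $(x,\phi)$ is an *equilibrium* if, outside $E_0$, full wires have $\nabla_e\phi\ge w_e$ and empty wires have $\nabla_e\phi\le w_e$. By duality, a flow belongs to an equilibrium exactly when it minimizes $\sum w_ex_e$.

Call $(x,\phi)$ *regular* if every $v\in V_j$ has $|\phi_v|\le W_j/8$ and at least $d_j/3$ empty outgoing wires.

**Lemma 3.** With probability $1-O(K^{-\alpha})$, a flow exists and every equilibrium is regular.

Each wire outside $E_0$ gives one *residual arc*. It points forward with cost $w_e$ if the wire is empty, and backward with cost $-w_e$ if it is full. On the event of Lemma 3, let $x$ be the minimum-cost flow. Every node has a residual path to the ground. Let $\phi_v$ be the least cost of such a path from $v$. Then $(x,\phi)$ is an equilibrium, and the cheapest paths form a tree $F$.

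Call a wire $e\notin F\cup E_0$ *near* if $|w_e-\nabla_e\phi|\le\sqrt K$. Let $H$ consist of $F$ and the near wires. A *cluster* is a connected component of the nodes under the internal wires of $H$.

**Lemma 4.** Let $t=\lceil4(\alpha+2+2^D)\rceil$. With probability $1-O(K^{-\alpha})$, the event of Lemma 3 holds, and every cluster has at most $tK^{1/4}$ nodes and meets at most $t$ wires of $H\cap E_D$.

Set $L=t!$, $\hat w_e=L\lfloor w_e\rfloor$ and $\mathrm{clip}(z)=\min(L,\max(0,z))$. Rounding the costs creates ties. The next lemma resolves them by splitting each unit of flow into $L$ parts.

**Lemma 5.** On the event of Lemma 4, there are integers $y_e\in[0,L]$ and an integer potential $\psi$ with $\|\psi\|\le LW_1$ such that $y=Lx$ on $E_0$, the vector $y/L$ satisfies (2), and
$$y_e>0\Rightarrow\nabla_e\psi\ge\hat w_e,\qquad y_e<L\Rightarrow\nabla_e\psi\le\hat w_e\qquad(e\text{ internal}),\tag{3}$$
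$$y_e=\mathrm{clip}(\nabla_e\psi-\hat w_e)\qquad(e\in E_D).\tag{4}$$
Such a pair can be found in polynomial time from $S$, the wiring and $\hat w$.

### B. From Flows to Shares

Let $J=2LW_1$. For $v\in V_j$ and an integer $\tau\in[-J,J]$, the *cell* $(v,\tau)$ holds $a_j=L(d_{j-1}+d_j)/2$ unknowns. Cells with $\tau<-J$ hold none. There are $O(d_0^2W_1)$ unknowns in total, which is at most $r:=d_0^3$.

Each form below involves all unknowns of the stated cells. For now, all coefficients are distinct indeterminates.

- An input wire entering $v$ has $L$ share forms on $(v,\tau)$ for each $\tau\in[-J,J]$.
- An internal wire $e=(v,v')$ has $L$ constraint forms on the two cells $(v,\tau)$ and $(v',\tau-\hat w_e)$, whenever the larger of the two indices lies in $[-J,J]$.
- The outputs are the pairs $(e,c)\in E_D\times[L]$. If $v$ is the tail of $e$, then $(e,c)$ has its secret form on $(v,\hat w_e+c)$. It also has one constraint form on $(v,\tau)$ for each $-J\le\tau<\hat w_e+c$.

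This scheme does not depend on $S$, and its width is $L(2J+1)=O(W_1)$.

**Lemma 6.** Given $(y,\psi)$ from Lemma 5, let $O=\{(e,c):c\le y_e\}$. There is an integer polynomial $f$ in the coefficients, of degree at most $r$ and nonzero modulo every prime, with the following property. For any coefficient values in $[P]$, the scheme maps $S$ to $O$ with multiplier $f$ and height $O(r\log rP)$, and $|f|\le(rP)^r$.

*Proof.* Call $(v,\tau)$ *low* if $\tau\le\psi_v$, and *high* otherwise. By (4), an output is in $O$ exactly when its secret form lies on a low cell. Ignore the shares of inputs outside $S$, and assign the other forms to cells as follows.

- A share form goes to its own cell.
- In each group of $L$ forms of an internal wire $e$, we send $y_e$ to the head cell and $L-y_e$ to the tail cell.
- The secret and constraint forms of an output outside $O$ go to their own cells.
- The forms of outputs in $O$ remain unassigned. They all lie on low cells.

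By (3), a form assigned to a low cell involves only low cells. Indeed, if $y_e>0$ and the head cell is low, then $\tau\le\psi_{v'}+\hat w_e\le\psi_v$. If $y_e<L$ and the tail cell is low, then $\tau-\hat w_e\le\psi_{v'}$. Consequently, every form that involves a high cell is assigned to a high cell.

By (2), a cell of a node $v\in V_j$ receives at most
$$\sum_{e\text{ into }v}y_e+\sum_{e\text{ out of }v}(L-y_e)=a_j$$
forms. A low cell with $\tau\ge-J$ receives exactly this many. Its internal forms all exist because both of their cells are low and $\|\psi\|\le J$. Each output at $v$ outside $O$ gives it one constraint form.

Pair each form assigned to a cell with $\tau\ge-J$ with a distinct unknown of that cell. Let $A_0$ be the coefficient matrix of the paired forms and unknowns of the low cells, and $A_1$ that of the high cells. Put $f=\det A_0\det A_1$. The product of the paired entries is a monomial of $f$ with coefficient $\pm1$, so $f$ is nonzero modulo every prime.

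The matrix $A_0$ covers all low unknowns, and its rows are constraints or shares of $S$. For $o\in O$, the identity
$$(\det A_0)Z_o=(Z_o\,\mathrm{adj}A_0)A_0$$
shows that $S$ opens $o$.

For $o\notin O$, the form $Z_o$ gives a row of $A_1$. Take the corresponding column of $\mathrm{adj}A_1$, extended by zeros. On this vector, $Z_o$ equals $\det A_1$ and the other forms assigned to high cells vanish. The remaining forms involve only low cells and also vanish. Thus $S$ misses $o$.

Scale the witnesses to the multiplier $f$. The size bounds follow from the Leibniz formula. ∎

The value of $f$ depends on $S$. A common multiple of these values over many blocks could be enormous, so we must remove this dependence.

*Proof of Theorem 4.* Let $P=rK$, and choose a constant integer $z$ with $rK^{-z}\le K^{-\alpha}$. Take $2z+1$ copies of the scheme on the same network and inputs, with independent coefficients uniform in $[P]$. Share each output among its $2z+1$ copies by Shamir's scheme with threshold $z+1$.

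Condition on the event of Lemma 4, and let $f_i$ be the value of $f$ in copy $i$. For any set $I$ of $z+1$ copies, Lemmas 1, 2 and 6 show that $S$ is mapped to $O$ with multiplier $(2z+1)!\prod_{i\in I}f_i$. This uses only the witnesses of the copies in $I$, since these copies are qualified and the other $z$ are unqualified. By Bézout's identity, the same holds with multiplier $(2z+1)!\,\Gamma_0$ and height $O(r\log P)$, where
$$\Gamma_0=\gcd_I\prod_{i\in I}f_i .$$

Any prime dividing $\Gamma_0$ divides at least $z+1$ of the $f_i$. By Schwartz–Zippel, a given prime above $P$ divides $f_i$ with probability at most $1/K$, and $f_i=0$ with probability at most $1/K$. A nonzero $f_i$ has at most $2r$ prime factors above $P$. For a fixed $I$, the values $f_i$ with $i\in I$ therefore have a common prime factor above $P$ with probability at most $K^{-z-1}+2r(z+1)K^{-z}$.

Hence, with probability $1-O(K^{-\alpha})$, the integer $\Gamma_0$ is nonzero and has no prime factor above $P$. It is at most $(rP)^{r(z+1)}$, so it divides the fixed integer
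$$(P!)^{\lceil r(z+1)\log_2rP\rceil}.$$
This integer has $O(rP\log^2P)=O(d_0^7)$ bits. We use $(2z+1)!$ times it as the multiplier. Finally, summing (2) over all nodes gives $\mathrm{bias}(O)=L\cdot\mathrm{bias}(S)$. ∎

### C. Proof of Theorem 1

By monotonicity we may assume $|S|\in\{k-1,k\}$. We first obtain width $O(k^{1/2+\varepsilon})$ and height $O(k^\varepsilon)$ for an arbitrary fixed failure probability $\eta\in(0,1)$.

Choose $D\ge4$ so that
$$\theta:=\frac{2^{D-1}+D+2}{2^D-2}\le\frac{1+\varepsilon}2 .$$
Put $\delta=\varepsilon/(7(2+2^D))$, $K=2\lceil k^\delta\rceil$ and $\alpha=3/\delta$. Then $d_0^7=O(k^\varepsilon)$.

We chain the following steps by Lemma 1, using fresh randomness each time. The outputs of one step are the inputs of the next, and $\nu$ denotes their current number.

1. **Hashing.** Each client is assigned a random one of $\lceil k^2/\eta\rceil$ slots and receives that slot's shares. The members of $S$ get distinct slots with probability at least $1-\eta/2$. For bounded $k$ we finish by applying Lemma 2 to the slots, so assume that $k$ is large.

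2. **Thinning.** Let $c=\lceil2/\delta\rceil$. While $\nu\ge kK^2$, split the inputs randomly into blocks of size $K$, padding the last with absent dummies. Give each block $c$ outputs, Shamir-shared with thresholds $1,\dots,c$. The current set is mapped to a set of the same size unless some block contains more than $c$ of its members. This has probability at most $k(kK/\nu)^c\le1/k$. After $O(1)$ repetitions, each of width $c$, we have $k\le\nu<kK^2$.

3. **Centering.** Add $\nu-k$ present dummies and $k$ absent dummies. The bias becomes $|S|-k\in\{-1,0\}$. The number of inputs is now even and below $2kK^2$.

4. **Compression.** While $\nu\ge m^2$, pad to a multiple of $m^2=md_0$ with equally many present and absent dummies. Split randomly into blocks of size $m^2$, and apply Theorem 4 to each.

5. **Final threshold.** Apply Lemma 2 with threshold $\nu/2$ to the remaining $\nu<m^2$ inputs.

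Each repetition of step 4 multiplies $\nu$ by at most $2Ld_D/d_0\le K^{2-2^D}$. The number $h$ of repetitions therefore satisfies $K^{h(2^D-2)}\le2kK^2$, so $h=O(1)$.

Each successful repetition multiplies the total bias by $L$, so the bias stays bounded. By Hoeffding's inequality, a block has bias at most $2Km$ in absolute value, except with probability $2e^{-2K^2}$. There are $O(k^2)$ blocks, so steps 2 and 4 fail with total probability $O(1/k)\le\eta/2$. Otherwise the final bias is $0$ if $|S|=k$ and $-L^h$ if $|S|=k-1$. Step 5 distinguishes these cases.

Since $W_1=K^{2^{D-1}+D+2}$, the width is
$$O(W_1^h)=O\big((2kK^2)^\theta\big)=O(k^{1/2+\varepsilon}).$$
There are $O(1)$ compositions, so the height is $O(k^\varepsilon)$. The multiplier does not depend on $S$ or on the coins.

It remains to reduce the error. Let $b=\lceil2/\varepsilon\rceil$ and $\eta=2^{-2^{b+1}}$. Let $a$ be the least odd integer with $a\ge2\lambda^{1/b}$. Form a depth-$b$ tree of Shamir majority gates of fan-in $a$. At each of its $\Lambda=a^b=O(\lambda)$ leaves, place an independent copy of the scheme above.

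By Lemma 1, a gate has the required witness whenever a majority of its children do. Failure at the root thus requires at least $\Lambda/2^b$ failed leaves. This has probability at most
$$2^\Lambda\eta^{\Lambda/2^b}=2^{-\Lambda}\le2^{-\lambda}.$$
The width is multiplied by $\Lambda$, and the height becomes $O(k^\varepsilon+a\log a)=O((k\lambda)^\varepsilon)$. All schemes have polynomial size, and every witness above is constructed in polynomial time. ∎

## VII. Conclusion

Exact threshold sharing with short integer coefficients needs only about $\sqrt k$ shares per client for each fixed coalition, and about $k^{3/2}$ for all coalitions at once. This removes user selection from MPHE aggregation while keeping key shares and decryption messages sublinear in the threshold. We have not shown that either exponent is optimal. It also remains open whether these widths are attainable with logarithmic height or with practical constants.

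## Appendix: Flow Proofs

**Proof of Lemma 3.** Let $G_j$ be the network cut after layer $j$, with $E_j$ redirected to the ground. Let $x^j$ be its minimum-cost flow, and let $x^0$ be the indicator of $S$.

If $x^j$ exists, it is independent of the heads of $E_j$. The expected number of its full wires entering a given node of $V_{j+1}$ is within $2K$ of $d_j/2$. Since $d_{j+1}^2=K^2d_j$, Hoeffding's inequality shows that, except with probability $me^{-\Omega(K^2)}$,
$$\Big|\sum_{e\text{ into }v}x^j_e-\frac{d_j}2\Big|\le\frac{d_{j+1}}{100}\qquad\text{for all }v\in V_{j+1}.\tag{5}$$
In that case $x^j$ extends to a flow of $G_{j+1}$. By induction, all $x^j$ exist and (5) holds for all $j<D$, with the required probability.

By Hoeffding's inequality again, we may assume that the outgoing wires of each node of $V_j$ include:

- more than $0.51d_j$ of cost at most $W_j/10$;
- more than $0.51d_j$ of cost at least $-W_j/10$;
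- at least $d_j/3$ of cost above $W_j/4$.

Let $(x,\phi)$ be an equilibrium, and let $v^*$ maximize $\phi$ on $V_j$. We claim that $v^*$ receives no more flow under $x$ than under $x^{j-1}$. This is clear for $j=1$.

If the claim fails for some $j>1$, decompose $x-x^{j-1}$ on $E_1\cup\dots\cup E_{j-1}$ into paths and cycles. This difference is conserved in the layers before $j$, so some path runs from another node $v\in V_j$ to $v^*$. Its forward wires are full in $x$ and its backward wires are empty in $x$. Its signed cost is therefore at most $\phi_v-\phi_{v^*}\le0$. Adding the path to $x^{j-1}$ gives a different flow of $G_{j-1}$ of no greater cost, which contradicts uniqueness of the minimum.

By the claim, (2) and (5), at most $0.51d_j$ outgoing wires of $v^*$ are full. Hence one of cost at most $W_j/10$ is empty, and
$$\max_{V_j}\phi\le\max_{V_{j+1}}\phi+W_j/10,$$
where $V_{D+1}$ is the ground. The symmetric argument bounds the minimum. As $W_{j+1}\le W_j/K$, we obtain $|\phi|\le W_j/8$ on $V_j$. Every wire of $E_j$ with cost above $W_j/4$ is then empty, which proves regularity. ∎

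**Proof of Lemma 4.** Fix the wiring. By Lemma 3, it suffices to bound the failure probability conditioned on any regular value of $(x,\phi)$.

*Step 1: the conditional law of $F$.* Consider a triple $(x,\phi,F)$ in which $(x,\phi)$ is an equilibrium, $F$ is a spanning tree of residual arcs directed toward the ground, and $w_e=\nabla_e\phi$ on $F$. For given costs there is at most one such triple. Indeed, $x$ must be the minimum-cost flow, and the paths of $F$ must be the cheapest residual paths.

For fixed $x$ and $F$, the linear map $\phi\mapsto(\nabla_e\phi)_{e\in F}$ has determinant $\pm1$. For $e\in E_j$, let $1/\gamma_e$ be the length of the interval of costs compatible with $(x,\phi)$. This length is $W_j+\nabla_e\phi$ if $e$ is full and $W_j-\nabla_e\phi$ if it is empty. Regularity gives
$$\frac4{5W_j}\le\gamma_e\le\frac4{3W_j}.$$

On regular pairs, the joint density of $(x,\phi,F)$ is therefore a constant times $\prod_{e\notin F\cup E_0}\gamma_e^{-1}$. This has two consequences.

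- Given $(x,\phi)$, the tree $F$ has probability proportional to $\prod_{e\in F}\gamma_e$.
- Given also $F$, the remaining costs are independent and uniform on their intervals.

Equivalently, each node independently chooses an outgoing residual arc $e$ with probability $\Pi_e$ proportional to $\gamma_e$, and we condition on having no cycle. By regularity, the arcs leaving a node of $V_j$ have total weight at least $d_j/(4W_j)$. So for $e\in E_j$,
$$\Pi_e\le\frac6{d_j}\ \text{ if its arc is forward},\qquad\Pi_e\le\frac6{Kd_j}\ \text{ if its arc is backward}.\tag{6}$$

*Step 2: the branches of $F$ are small.* By (6), a walk following $\Pi$ goes straight to the ground with probability at least $(1-6/K)^D\ge1/2$. Its expected number of visits to its starting node before reaching the ground is therefore at most $2$. Put $\zeta(A)=\det(I-\Pi_A)$. By Cramer's rule,
$$\zeta(A\setminus\{v\})/\zeta(A)=\left[(I-\Pi_A)^{-1}\right]_{vv}\le2 .$$

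Let $V$ be the set of all nodes. If $\mathcal T$ is a set of arcs with distinct starting nodes, forming a set $U$, the matrix-tree theorem gives
$$\Pr[\mathcal T\subseteq F]\le\frac{\zeta(V\setminus U)}{\zeta(V)}\prod_{e\in\mathcal T}\Pi_e\le\prod_{e\in\mathcal T}2\Pi_e .\tag{7}$$

Define constants $Y_0=0$ and $Y_j=\exp(24Y_{j-1}+1)$, and take $K\ge24Y_D$. We claim that for $v\in V_j$, the sum of $\prod_{e\in\mathcal T}4\Pi_e$ over all trees $\mathcal T$ in $V$ directed toward $v$ is at most $Y_j$.

We prove this by induction on a bound on the depth of the trees. By (6), the arcs entering $v$ from $V_{j-1}$ have total probability at most $6$, and those from $V_{j+1}$ at most $6/K$. Each such arc is either omitted or carries a subtree. Using $1+a\le e^a$, the sum is at most $\exp(24Y_{j-1}+24Y_D/K)\le Y_j$, as claimed.

Call the components of $F$ with the ground removed *basins*. A basin with more than $K^{1/4}$ nodes contains a tree of $\lfloor K^{1/4}\rfloor$ arcs directed toward a node of $V_D$. By (7) and the claim, this has probability at most
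$$mY_D\,2^{-\lfloor K^{1/4}\rfloor}=O(K^{-\alpha}).$$

*Step 3: few basins are joined.* Condition on a tree $F$ with no such basin. Each remaining wire is near independently, with probability at most $\sqrt K\gamma_e$. The weights $\gamma_e$ at any node sum to at most $2/K$. So these probabilities sum to at most $2K^{-1/4}$ over the wires meeting one basin.

Suppose that a cluster meets at least $t$ near wires. Exploring from one of its basins, we can list $t$ distinct near wires, each meeting one of the at most $t$ basins already reached. By a union bound, this has probability at most
$$Dm\,(2tK^{-1/4})^t=O(K^{-\alpha}).$$

Otherwise, each cluster meets $a$ internal near wires and $a'$ near wires of $E_D$, with $a+a'\le t-1$. It consists of at most $a+1\le t$ basins, and each basin meets exactly one wire of $F\cap E_D$. Both bounds follow. ∎

**Proof of Lemma 5.** Minimize
$$\sum_{e\notin E_0}\hat w_ey_e+\frac12\sum_{e\in E_D}y_e^2$$
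over real $y_e\in[0,L]$ such that $y/L$ satisfies (2) and $y=Lx$ outside $H$. The point $Lx$ is feasible. The Lagrange multipliers of (2) give a potential $\psi$ satisfying (3) and (4) on $H$. Among such potentials, choose one that minimizes $\sum_v|\xi_v|$, where $\xi=\psi-L\phi$.

*Step 1: the potential moves little.* Let $\sigma=tK^{1/4}$. We claim that $\|\xi\|\le2L\sigma$. Suppose that $\xi$ exceeds $2L\sigma$ somewhere in a cluster. Sort the nonnegative values of $\xi$ on this cluster together with the value $0$ at the ground. Some consecutive pair differs by more than $2L$. Let $U$ be the set of nodes of the cluster above this gap.

A wire of $H$ leaving $U$ with $x_e=1$ has $\nabla_e\psi>Lw_e+2L\ge\hat w_e+2L$, so $y_e=L$. A wire of $H$ entering $U$ with $x_e=0$ has $\nabla_e\psi<Lw_e-2L<\hat w_e$, so $y_e=0$. Thus $y\ge Lx$ on all wires leaving $U$, and $y\le Lx$ on all wires entering $U$. By (2), equality holds on all of them.

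Now lower $\psi$ slightly on $U$. The two kinds of wires just considered have strict slack. The other wires of $H$ crossing the boundary either leave with $y_e=0$ or enter with $y_e=L$, and for these the change preserves (3) and (4). This contradicts the choice of $\psi$. Negative values of $\xi$ are handled symmetrically, which proves the claim.

Outside $H\cup E_0$, we have $|w_e-\nabla_e\phi|>\sqrt K\ge4\sigma+1$. Hence full wires there satisfy $\nabla_e\psi>\hat w_e+L$, and empty wires satisfy $\nabla_e\psi<\hat w_e$. So (3) and (4) hold everywhere.

*Step 2: the outputs are integers.* Call a wire *partial* if $0<y_e<L$. All partial wires lie in $H$. Consider a component of the nodes under the partial internal wires. It lies within one cluster. By (3), and because $L$ divides every $\hat w_e$, the potential $\psi$ is constant modulo $L$ on this component.

By (4), all partial wires of $E_D$ leaving the component carry the same amount $\mu$. If there are any, their number $a$ satisfies $1\le a\le t$. Every other wire crossing the boundary of the component carries $0$ or $L$. Since all $d_j$ are even, summing (2) over the component gives $a\mu\in L\mathbb Z$. As $a$ divides $L=t!$, the amount $\mu$ is an integer.

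*Step 3: rounding.* By integrality of network flows, the values on the partial internal wires can be replaced by integers in $[0,L]$ without changing any other value. These wires have $\nabla_e\psi=\hat w_e$, so (3) still holds.

For this integer $y$, conditions (3) and (4) are weak inequalities between potential differences and integers. They are preserved when $\psi$ is replaced by $\lfloor\psi\rfloor$. Moreover,
$$\|\lfloor\psi\rfloor\|\le LW_1/8+2L\sigma+1\le LW_1 .$$

To compute a valid pair, give each internal wire capacity $L$ and cost $\hat w_e$. Split each $e\in E_D$ into $L$ unit arcs of costs $\hat w_e+c-\frac12$, for $c\in[L]$. The pair constructed above satisfies complementary slackness for this minimum-cost flow problem. Every optimal integer flow therefore satisfies (3) and (4) with the same potential. Compute one such flow, and then solve (3), (4) and $\|\psi\|\le LW_1$ as a system of integer difference constraints. ∎
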